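# A Critical Design Dimension for Nearest Neighbor Relative Error Regression under Quasi-Association with Exponentially Decaying Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which laws of a regressor in $\mathbb R^d$ make the $k$-nearest neighbor (kNN) estimator of the relative error regression consistent for stationary quasi-associated data with exponentially decaying covariances. The kernel is Lipschitz and positive on $[0,1]$, the response has two inverse moments, and consistency is meant in probability at an independent design point. The critical Hausdorff dimension of the design is $\lfloor (d-1)/2\rfloor$. Above it, $k_n\to\infty$ and $k_n/n\to0$ suffice. At it, every such sequence $k_n$ fails for some design and some process, and for $d\ge3$ this happens however fast the covariances are required to decay. For $d\le2$ we treat each nonatomic square-integrable design separately. All these sequences $k_n$ work for all these processes if and only if the design charges no set of logarithmic capacity zero. In general, a truncated logarithmic potential gives the order of the number of neighbors required.

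**Keywords:** relative error regression; nearest neighbors; quasi-associated process; Hausdorff dimension; logarithmic capacity; small-ball probability

**MSC:** 62G08; 62G20; 62R20; 28A78

## 1. Introduction

Relative error regression (RE-regression) predicts a positive response under the loss $((Y-\theta)/Y)^2$. Its kernel estimation was studied by Jones et al. [1] and, for functional regressors, by Demongeot et al. [2]. Chikr Elmezouar et al. [3] consider a kNN version for quasi-associated Hilbertian time series, following Bouzebda et al. [4]. They state an almost complete rate at a fixed point under exponential covariance decay. Their hypotheses include an expansion of the small-ball probability (K2), a bound on joint small-ball probabilities (D6), and polynomial growth of $k_n$ (K3).

For independent observations in $\mathbb R^d$, Stone [5] showed that kNN regression is consistent for every design as soon as $k_n\to\infty$ and $k_n/n\to0$. Györfi et al. [6] give the current picture in metric spaces. Results for dependent data use mixing [7,8], covariance bounds for indicators [9], or conditionally independent responses [10]. Local averaging can fail for general ergodic or nonstationary processes [11,12]. Quasi-association controls only Lipschitz functions of the observations, and the choice of neighbors is not Lipschitz. It is therefore unclear how much regularity of the design is needed.

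In this article, we determine how far the hypotheses of [3] can be relaxed before consistency itself is lost. We keep their kernels and their exponential covariance decay, and take the regressor in $\mathbb R^d$. Put

$$m=\lfloor (d-1)/2\rfloor .$$

- If the design has lower local dimension greater than $m$ almost everywhere and $\mathbb EY^{-2}<\infty$, Stone's two conditions on $k_n$ suffice (Theorem 1). Neither (K2), (D6) nor smoothness of the regression is needed.
- For $d\ge3$ and any such $k_n$, the estimator is inconsistent for some process whose small-ball probabilities are $h^{m+o(1)}$. The covariances may decay at any prescribed speed (Theorem 2).
- For $d\le2$ the critical dimension is zero. For nonatomic designs, the exact boundary is then given by logarithmic capacity (Theorems 1 and 3, Corollary 1).

Our notion of consistency is weaker than that of [3] and carries no rate. This limits the positive result and strengthens the negative ones. We have not found the dimension threshold or the capacity criterion in the literature.

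Several ingredients are borrowed. Lemma 1 is a variant of the cone lemma of Stone [5] and Devroye and Györfi [13]. A flat orthogonal to a sphere is the Lenz-type configuration of the favorite distance problem of Avis, Erdős and Pach [14]. Lemma 2 uses the counting method of Kővári, Sós and Turán [15] and a volume argument for overlapping balls as in [16]. It is related to Falconer's estimates for distance sets [17]. The link between collisions on a tree and capacity is familiar from Lyons [18]. Shifted dyadic grids and the martingale decomposition of a covariance are standard.

Section 2 sets out the model. Sections 3 and 4 contain the positive and negative results. Section 5 draws consequences for the choice of $k_n$, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. The RE-Regression Model and Its kNN Estimation

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary and square-integrable, with values in $\mathbb R^d\times(0,\infty)$. We may regard $\mathbb R^d$ as the span of $d$ basis vectors of the Hilbert space of [3]. The *design* $\mu$ is the law of $X_0$. We write $B(x,h)$ for the closed Euclidean ball and $\phi_x(h)=\mu(B(x,h))$. The RE-regression is

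$$R(x)=\frac{\mathbb E[Y_0^{-1}\mid X_0=x]}{\mathbb E[Y_0^{-2}\mid X_0=x]}.$$

If $A_n(x)$ is the $k_n$-th smallest of the distances $\|x-X_t\|$, $1\le t\le n$, the estimator is

$$\widehat R(x)=\frac{\sum_{t=1}^nY_t^{-1}K(\|x-X_t\|/A_n(x))}{\sum_{t=1}^nY_t^{-2}K(\|x-X_t\|/A_n(x))}.$$

All designs below are nonatomic, so $A_n(x)>0$ almost surely. We call $\widehat R$ *consistent* if $\widehat R(X^*)-R(X^*)\to0$ in probability, where $X^*\sim\mu$ is independent of the sample.

Put $c_j=\sum_{u,v=1}^{d+1}|\operatorname{Cov}(Z_0^u,Z_j^v)|$. The sequence is *quasi-associated* [19,20] if

$$|\operatorname{Cov}(f(Z_I),g(Z_{I'}))|\le \operatorname{Lip}(f)\operatorname{Lip}(g)\sum_{s\in I}\sum_{t\in I'}c_{|s-t|}\tag{1}$$

for all disjoint finite $I,I'\subset\mathbb Z$ and all bounded Lipschitz $f,g$. Lipschitz constants refer to the $\ell^1$ norm.

## 3. The Consistency of the kNN Estimator

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $k=k_n$. We use the following conditions.

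**(H1)** The sequence is quasi-associated, and $c_j\le Ce^{-aj}$ for some $a>0$.

**(H2)** $\mathbb EY_0^{-2}<\infty$.

**(H3)** $K$ is Lipschitz on $[0,1]$, satisfies $0<C_2\le K\le C_3$ there, and vanishes on $(1,\infty)$.

**(H4)** $k_n\to\infty$ and $k_n/n\to0$.

The truncated logarithmic potential of the design is

$$U_n(x)=\sum_{j=1}^n\phi_x(e^{-j}).$$

*Comment on the conditions:* (H1) and (H3) are conditions (D3) and (D4) of [3]. Conditions (H2) and (H4) weaken their (D5) and (K3). The function $U_n(x)$ differs by at most one from $\int\min\{n,\log^+(1/\|x-y\|)\}\,\mu(dy)$.

**Theorem 1.** *Under (H1)–(H4), $\widehat R$ is consistent in each of the following cases:*

*(i) $\displaystyle\liminf_{h\to0}\frac{\log\phi_x(h)}{\log h}>m$ for $\mu$-almost every $x$;*

*(ii) $d\le2$, $\mu$ is nonatomic, and $U_n(X^*)/k_n\to0$ in probability.*

Condition (i) is the usual local form of the statement that $\mu$ charges no Borel set of Hausdorff dimension at most $m$. It covers every design with a density. It implies $\sup_nU_n<\infty$ almost everywhere, so $U_n(X^*)/k_n\to0$ in probability in both cases.

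**Proof of Theorem 1.** For fixed $u>0$ and large $n$, put

$$p=uk/n,\qquad r(x)=\min\{h:\phi_x(h)\ge p\},\qquad B_x=B(x,r(x)).\tag{2}$$

For $g(y)\in\{1,y^{-1},y^{-2}\}$, let $\bar g(x)=\mathbb E[g(Y_0)\mid X_0=x]$ and

$$F_g(v)=\frac1k\sum_{t=1}^n g(Y_t)\mathbf 1\{\|X_t-X^*\|\le v\}.$$

Lemma 3 below gives $F_g(r(X^*))\to u\bar g(X^*)$ in probability for each $u$. Let $r^*$ be the radius $r(X^*)$ for $u=2$. Monotonicity and a finite grid of values of $u$ give

$$\sup_{v\le r^*}\Big|F_g(v)-\bar g(X^*)\frac nk\phi_{X^*}(v)\Big|\to0\quad\text{in probability}.$$

In particular, $A=A_n(X^*)\le r^*$ with probability tending to one. Integration by parts yields

$$\Big|\int_{[0,A]}K(v/A)\,d(F_g-\bar g(X^*)F_1)(v)\Big|\le C\sup_{v\le A}|F_g(v)-\bar g(X^*)F_1(v)|\to0 .$$

Since $\int_{[0,A]}K(v/A)\,dF_1(v)\ge C_2$, the kernel averages of $Y_t^{-1}$ and $Y_t^{-2}$ converge in probability to the conditional moments. These are positive and finite, so the ratio converges too. The theorem thus follows from the next three lemmas. □

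**Lemma 1.** *There is $\gamma=\gamma(d)$ with the following property. Let $\nu$ be a finite measure, $y\in\mathbb R^d$, $\delta\ge0$ and $p>0$. Suppose that each point $x$ of a Borel set $F$ has a radius $r(x)\ge4\delta$ with $\nu(B(x,r(x)))\le p$ and $\|x-y\|\le r(x)+\delta$. Then $\nu(F)\le\gamma p$.*

**Lemma 2.** *Assume (H4) and either (i) or (ii). For $\mu$-almost every $x$, all spheres centered at $x$ are $\mu$-null, so that $\mu(B_x)=p$. Moreover, for every $\beta>0$,*

$$\phi_{X^*}\big(r(X^*)+e^{-\beta n}\big)/p\to1\quad\text{in probability}.$$

**Lemma 3.** *Under the conditions of Theorem 1, for every Borel $g\ge0$ with $\mathbb Eg(Y_0)<\infty$,*

$$\frac1{np}\sum_{t=1}^ng(Y_t)\mathbf 1\{X_t\in B_{X^*}\}\to\bar g(X^*)\quad\text{in probability}.$$

## 4. The Inconsistency of the kNN Estimator

In both theorems of this section, $Y_0$ is independent of $X_0$ and takes the values $1,2,3$ with probabilities $\frac12,\frac14,\frac14$. Both conditional inverse moments are then constant, and $R\equiv6/5$.

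**Theorem 2.** *Let $d\ge3$, let $K$ and $(k_n)$ satisfy (H3) and (H4), and let $(\lambda_j)$ be any positive sequence. There is a bounded stationary quasi-associated sequence with $c_j=O(\lambda_j)$ for which $\widehat R$ is not consistent, although*

$$\phi_x(h)=h^{m+o(1)},\qquad \sup_{s\ne t}\mathbb P\big(X_s,X_t\in B(x,h)\big)\le h^{2m+o(1)}\tag{3}$$

*as $h\to0$, uniformly on the support of $\mu$.*

With $\lambda_j=e^{-2j}$, this process satisfies (D1)–(D6) of [3], with $a=2$, at every point of the support. The kernel and $k_n$ can be chosen to satisfy (K1) and (K3). Hence, in an infinite-dimensional Hilbert space, (K2) cannot be replaced by $\phi_x(h)=h^{m+o(1)}$ for any integer $m\ge1$.

**Theorem 3.** *Let $d\le2$, $a>0$ and $L=23000\lceil a\rceil$. Assume (H3) and (H4). Let $\mu$ be a nonatomic law with a finite second moment such that*

$$\limsup_{n\to\infty}\mu\{x:U_n(x)>Lk_n\}>0.$$

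*There is a stationary quasi-associated sequence with design $\mu$ and $c_j=O(e^{-aj})$ for which $\widehat R$ is not consistent.*

A common difficulty is that (1) involves the actual covariances of the coordinates, with constant one. The next lemma overcomes it by interleaving a given process with an auxiliary one.

**Lemma 4.** *Let $\mu$ be nonatomic with a finite second moment, and let $\pi_j>0$ with $\sum_{j\ge1}\pi_j=1/4$. There is $\kappa=\kappa(\mu)>0$ with the following property. Let $(X'_t)$ be a stationary sequence with marginal $\mu$ that is a function of countably many independent variables $\omega_e$. Suppose that changing $\omega_e$ moves $X'_t$ by at most $\alpha_{t,e}$ in $\ell^1$ norm, where*

$$\sum_e\alpha_{s,e}\alpha_{t,e}\le\kappa\pi_{|s-t|}^2\qquad(s\ne t,\ \ 0\cdot\infty=0).\tag{4}$$

*Then there is a stationary quasi-associated sequence $(Z_t)$ with design $\mu$, the response law above, and $c_j=O(\pi_j^2)$. It is built from i.i.d. marks $\zeta_t$, independent of $X'$, with $\mathbb P(\zeta_t=0)=1/2$, and it has these properties:*

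*(a) If $\zeta_t=0$, then $Z_t=(X'_t,1)$, and we call the observation* low. *Otherwise $Y_t\ge2$, the law of $X_t$ given $(\zeta,X')$ is $\mu$, and we call the observation* high.

*(b) Given $\zeta$, two distinct regressors that are not both low have joint law at most $2\mu\otimes\mu$.*

*(c) The number of high observations $t\in\{1,\dots,n\}$ with $X_t$ in a Borel set $A$ has mean $n\mu(A)/2$ and variance at most $n\mu(A)$.*

Put $\eta=C_2/(30C_3)$. Both proofs end with the following criterion.

**(F)** *Suppose that a ball centered at $x$ contains at least $k$ sample points, and that at most $\eta k$ of them are low, or at most $\eta k$ of them are high. Then $|\widehat R(x)-6/5|\ge1/10$.*

Indeed, $\widehat R(x)$ is an average of responses from this ball with weights $K(\cdot)Y_t^{-2}$, whose total is at least $C_2k/9$. In the first case, $2-\widehat R(x)\le9\eta C_3/C_2=3/10$. In the second, $(y-1)/y^2\le1/4$ gives $\widehat R(x)-1\le3/40$. The same holds under any rule for breaking distance ties.

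**Proof of Theorem 2.** Choose $\pi_j$ proportional to $\min(2^{-j},\sqrt{\lambda_j})$.

*The design.* We work in $\mathbb R^m\times\mathbb R^{m+1}\subset\mathbb R^d$. Fix an integer $J\ge96/\eta$ and a bi-Lipschitz map $\Theta$ of $[0,1]^m$ into the unit sphere of $\mathbb R^{m+1}$. Write $\Gamma(M)=\{1/M,2/M,\dots,1\}^m$. The finite set $\Sigma_i$ consists of

- the *flat* points $\big(\rho_iu/(2\sqrt m),\,0\big)$, with $u\in\Gamma(M_i)$;
- the *inner* ($b=0$) and *outer* ($b=1$) points $\big(0,\,(\rho_i+b\delta_i)\Theta(u)\big)$, with $u\in\Gamma(JM_i)$.

The flat points form a fraction $1/(1+2J^m)$ of $\Sigma_i$, and the inner points at least one third. There is $c_0\in(0,1)$, independent of $i$, such that $\Sigma_i$ is $\sigma_i$-separated for $\sigma_i=c_0\rho_i/M_i$, provided that $\sigma_i\le\delta_i$.

Start from $\rho_1=q_1=n_1=1$. Given $\rho_i,q_i,n_i$, choose $0<\delta_i\le\rho_i$ with

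$$3d\,n_i\delta_i^2\le2^{-i}\min_{j\le3n_i}\pi_j^2.\tag{5}$$

Since $n/k_n\to\infty$, we can then choose $n_{i+1}>n_i$ and $M_i\ge2^i$ such that $\sigma_i\le\delta_i$ and $q_{i+1}=q_i/|\Sigma_i|$ satisfies

$$12\le n_{i+1}q_{i+1}/k_{n_{i+1}}\le24.\tag{6}$$

Finally, put $\rho_{i+1}=\sigma_i/100$.

Let $\mu$ be the law of $\sum_iV_i$, where the *digits* $V_i$ are independent and uniform on $\Sigma_i$. We have $\|\sum_{l\ge i}V_l\|\le3\rho_i$. Hence two points that differ in one of their first $i-1$ digits are at least $94\rho_i$ apart. Each string of $i-1$ digits has mass $q_i$.

*The process.* Attach to each pair $(i,s)$, $s\in\mathbb Z$, an independent variable $\omega_{i,s}$ consisting of a uniform priority and an independent fair bit. Let $b_{i,t}$ be the bit of highest priority among the indices $s\in[t,t+3n_i)$. Draw independent uniform digits for every time $t$. For $i\ge i_0$, whenever the $i$-th digit is not flat, overwrite its value of $b$ by $b_{i,t}$. The resulting sums $X'_t$ form a stationary sequence with marginal $\mu$.

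The variable $\omega_{i,s}$ affects $X'_t$ only if $s\in[t,t+3n_i)$, and moves it by at most $\sqrt d\,\delta_i$. Each initial digit affects a single time. By (5), the left side of (4) is at most $2^{1-i_0}\pi_{|s-t|}^2$. So Lemma 4 applies when $i_0$ is large.

*The failure.* Let $n=n_i$ with $i$ large, and let $x$ have a flat $i$-th digit $(z,0)$. Then $\|z\|\le\rho_i/2$. This digit is at the same distance $D=(\rho_i^2+\|z\|^2)^{1/2}$ from all inner points, and at least $D+0.8\delta_i$ from all outer points. Later digits change distances by at most $6\rho_{i+1}\le0.06\delta_i$.

Therefore the support points in $B=B(x,D+0.4\delta_i)$ all share the first $i-1$ digits of $x$. Among the points with these digits, $B$ contains all those whose $i$-th digit is inner and none whose $i$-th digit is outer.

The highest priority in $[1,4n)$ falls in $[n,3n]$ with probability at least $1/2$. Thus $b_{i,1}=\dots=b_{i,n}=1$ with probability at least $1/4$. On this event, every low observation in $B$ has a flat $i$-th digit. By (6), the expected number of observations in $B$ with a flat $i$-th digit is at most $24k/(1+2J^m)\le\eta k/8$. So this number exceeds $\eta k$ with probability at most $1/8$.

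Also $n\mu(B)\ge nq_i/3\ge4k$. By Lemma 4(c), $B$ contains at least $k$ high observations with probability $1-O(1/k)$.

Criterion (F) therefore applies with probability at least $1/8-o(1)$, uniformly over a set of $x$ of measure $1/(1+2J^m)$. Lemma 5 completes the proof. □

**Lemma 5.** *The process just constructed satisfies (3).*

**Proof of Theorem 3.** Take the process, the number $\epsilon$, a sample size $n$ and the set $E$ from Lemma 6 below. Define $B_x$ by (2) with $u=\eta/2$. Since $d\le2$ and $\mu$ is nonatomic, $\mu(B_x)=p$ for almost every $x$ (see the proof of Lemma 2). Put $\theta=\epsilon/(2\gamma)$ and

$$F=\{x\in E:\mu(B_x\cap E)\le\theta p\}.$$

Lemma 1, applied to $\mu|_E$ with $\delta=0$, gives $\mu\{x\in F:y\in B_x\}\le\gamma\theta p$ for every $y$. Integrating in $y$, we get $p\mu(F)\le\gamma\theta p$. Thus $\mu(E\setminus F)\ge\epsilon/2$.

For almost every $x\in E\setminus F$, Lemma 6 shows that $B_x\cap E$ contains at least $k$ low observations with probability at least $c\theta\eta/2$. This event is determined by $(\zeta,X')$. Given $(\zeta,X')$, the number of high observations in $B_x$ has mean at most $\eta k/2$, so it is at most $\eta k$ with probability at least $1/2$. Hence (F) applies at $X^*$ with probability bounded away from zero along infinitely many $n$. □

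**Lemma 6.** *Under the conditions of Theorem 3, there are a process as in Lemma 4 with $c_j=O(e^{-aj})$ and constants $\epsilon,c>0$ with the following property. For infinitely many $n$ there is a Borel set $E$ with $\mu(E)\ge\epsilon$ such that, for each Borel $A\subset E$ with $n\mu(A)\le k_n$, the number $N$ of low sample points in $A$ satisfies*

$$\mathbb P(N\ge k_n)\ge c\,n\mu(A)/k_n .$$

## 5. Smoothing Parameter Selection in Dimensions One and Two

### 5.1. Designs That Admit Every Choice of $k_n$

A Borel set is *polar*, or has logarithmic capacity zero, if it carries no nonzero finite measure $\nu$ with finite energy $\iint\log^+(1/\|x-y\|)\,\nu(dx)\nu(dy)$.

**Corollary 1.** *Let $d\le2$, assume (H3), and let $\mu$ be nonatomic with a finite second moment. The following are equivalent:*

*(a) $\widehat R$ is consistent for every $(k_n)$ satisfying (H4) and every process with design $\mu$ satisfying (H1) and (H2);*

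*(b) $U_\infty=\sup_nU_n$ is finite $\mu$-almost everywhere;*

*(c) $\mu$ charges no polar set.*

**Proof of Corollary 1.** Theorem 1 shows that (b) implies (a). Suppose that $\mu\{U_\infty=\infty\}=2\epsilon>0$. Let $k_n$ be the largest positive integer $k\le\sqrt n$ with $\mu\{U_n>Lk\}\ge\epsilon$, or $1$ if there is none. Then (H4) holds, and Theorem 3 contradicts (a).

The equivalence of (b) and (c) is classical, and we recall the argument. If (b) holds and $\mu(E)>0$, the restriction of $\mu$ to $E\cap\{U_\infty\le t\}$ is nonzero for large $t$ and has finite energy. So $E$ is not polar.

Conversely, $\{U_\infty=\infty\}$ is polar. Otherwise, by restriction, it carries a nonzero measure $\nu$ whose potential $\int\log^+(1/\|\cdot-z\|)\,\nu(dz)$ is bounded on its compact support. If $y'$ is a support point nearest to $y$, then $\|y'-z\|\le2\|y-z\|$ on the support. So the potential is bounded everywhere. Fubini's theorem gives $\int U_\infty\,d\nu<\infty$, a contradiction. □

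### 5.2. Designs That Require Many Neighbors

Let $\mu$ be the law of $\sum_i\xi_i\ell_i$, with independent fair bits $\xi_i$ and $0<\ell_{i+1}\le\ell_i/4$. On its support, $\phi_x(h)\asymp2^{-i}$ for $\ell_{i+1}\le h\le\ell_i$.

The choice $\ell_i=4^{-i}\exp(-2^{i/\tau})$ gives $\phi_x(h)\asymp(\log(1/h))^{-\tau}$. Then $U_n\asymp u_n$, where $u_n=n^{1-\tau}$ for $0<\tau<1$ and $u_n=\log n$ for $\tau=1$. Under (H3) and (H4), the estimator is consistent for every process with this design satisfying (H1) and (H2) if $k_n/u_n\to\infty$. It is inconsistent for some such process if $\liminf k_n/u_n=0$.

Finally, given any $(k_n)$ satisfying (H4), choose increasing $n_i$ with $n_i/k_{n_i}\ge4^i$, and take $\ell_i\le e^{-n_i}$. The design has dimension zero, and $U_{n_i}\ge c2^ik_{n_i}$ on its support. By Theorem 3, the threshold $m$ in Theorem 1(i) is therefore sharp for $d\le2$ as well.

## 6. Conclusions

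Under (H1)–(H4), the kNN relative error estimator needs no regularity of the design beyond a dimension greater than $\lfloor(d-1)/2\rfloor$, and this number cannot be lowered. On the line and in the plane, the obstruction is the clustering of observations, which the logarithmic potential measures. From dimension three on, many query points can also be almost equidistant from the same observations, and no speed of covariance decay prevents failure. For $d\ge3$, we have not classified the individual designs of dimension at most $m$. Rates and almost sure versions of Theorem 1 are also not treated here.

## Appendix A

**Proof of Lemma 1.** If some $x\in F$ lies in $B(y,2\delta)$, then $B(y,2\delta)\subset B(x,r(x))$. So $\nu(F\cap B(y,2\delta))\le p$.

Cover the remaining space by finitely many cones with vertex $y$, in each of which any two directions have cosine at least $7/8$. Let $x,x'\in F$ lie in one cone, with $2\delta<v=\|x'-y\|\le w=\|x-y\|$. Then

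$$\|x-x'\|^2\le w^2+v^2-\tfrac74vw\le(w-v/2)^2,$$

so $\|x-x'\|\le w-\delta\le r(x)$. For fixed $x$, these points $x'$ thus have mass at most $p$. Letting $w$ increase to its supremum bounds the contribution of each cone by $p$. □

**Proof of Lemma 2.** Put $\delta=e^{-\beta n}$ and $H(x)=B(x,r(x)+\delta)\setminus B_x$. In each case we first establish the statement on spheres. Then, for any Borel set $G$ on which $r\ge4\delta$, Lemma 1 gives

$$\int_G\mu(H(x))\,\mu(dx)\le\mathcal I+\gamma p\,\mu(G^c),\qquad \mathcal I=\int_G\mu(H(x)\cap G)\,\mu(dx)\le\gamma p .$$

By Markov's inequality, it suffices to make $\mu(G^c)$ and $\mathcal I/p$ arbitrarily small for large $n$.

*Case (i).* For an integer $M$, put $s=m+1/M$ and

$$G=\{x:\|x\|\le M,\ \phi_x(h)\le Mh^s\text{ for }0<h\le1\}.$$

These sets increase to a set of full measure. Every ball of radius $h$ meets $G$ in mass at most $Ch^s$. For any Borel function $\varrho\ge0$ and any small $\delta$, let

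$$T=\{(x,y)\in G^2:|\,\|x-y\|-\varrho(x)|\le\delta\}.$$

We claim that

$$(\mu\otimes\mu)(T)\le C\delta^\chi,\tag{A1}$$

with $C,\chi>0$ independent of $\varrho$.

Draw $x_0,\dots,x_{m+1},y_0,\dots,y_{m+2}$ independently from $\mu$. Let $\mathcal E$ be the event that all pairs $(x_i,y_l)$ lie in $T$. Two applications of Jensen's inequality give

$$\mathbb P(\mathcal E)\ge(\mu\otimes\mu)(T)^{(m+2)(m+3)}.$$

Put $t=\delta^{1/(4m+7)}$. We split $\mathcal E$ into three parts.

First, some $x_i$ may lie within $t$ of the affine span of $x_0,\dots,x_{i-1}$. This span has dimension at most $m$, so the part of $G$ within $t$ of it is covered by $Ct^{-m}$ balls of radius $t$. The probability is at most $Ct^{s-m}$.

Second, some $y_l$ may lie within $t$ of the affine span $F$ of $y_0,\dots,y_{l-1}$, which has dimension at most $m+1$. Let $x',y'$ be the projections of $x_0,y_l$ onto $F$. Since $(x_0,y_l)\in T$,

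$$\|y'-x'\|^2=\varrho(x_0)^2-\|x_0-x'\|^2+O(t).$$

So $y_l$ lies within $C\sqrt t$ of a point or sphere in $F$, of bounded radius and dimension at most $m$, determined by $x_0$ and $F$. The probability is at most $Ct^{(s-m)/2}$.

In the remaining part, the families $(x_i-x_0)_{i\ge1}$ and $(y_l-y_0)_{l\ge1}$ have Gram determinants at least $t^{2m+2}$ and $t^{2m+4}$. Moreover,

$$2\langle x_i-x_0,y_l-y_0\rangle=\big(\|x_0-y_l\|^2-\|x_0-y_0\|^2\big)-\big(\|x_i-y_l\|^2-\|x_i-y_0\|^2\big)=O(\delta).$$

The Gram determinant of all $2m+3$ vectors is therefore at least $t^{4m+6}-C\delta$, which is positive for small $\delta$. This is impossible because $2m+3>d$. Hence (A1) holds.

Now let $\varrho(x)$ be the smallest nonnegative multiple of $\delta$ that maximizes the mass of the section of $T$ at $x$. Letting $\delta\to0$ and then $M\to\infty$ proves the statement on spheres. Next take $\varrho=r$ and $\delta=e^{-\beta n}$. For large $n$ we have $p\ge1/n$, so $r\ge(p/M)^{1/s}\ge4\delta$ on $G$ and $\mathcal I\le C\delta^\chi=o(p)$.

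*Case (ii).* We may regard $\mu$ as a measure on the plane. Distinct circles meet in a null set, so only countably many have positive mass. Their centers form a null set, which proves the statement on spheres.

Fix $\epsilon\in(0,1)$, and put $\rho=(100\delta)^{1/3}$ and $G=\{x:\phi_x(\rho)\le\epsilon p,\ r(x)\le1\}$. For large $n$ we have $\phi_x(\rho)\le CU_n(x)/n$, so $\mu(G)\to1$. On $G$, $r>\rho\ge4\delta$. By the Cauchy–Schwarz inequality,

$$\mathcal I^2\le\iint_{G^2}\mu\big(H(x)\cap H(x')\cap G\big)\,\mu(dx)\mu(dx').$$

Pairs with $\|x-x'\|\le\rho$ contribute at most $\epsilon p\,\mathcal I$.

For any other pair, choose coordinates with $x=0$ and $x'$ on the first axis. On $H(x)\cap H(x')$, both $\|y\|^2$ and $\|y-x'\|^2$ vary by at most $3\delta$. So the first coordinate of $y$ varies by at most $3\delta/\rho$, and the square of the second by at most $15\delta/\rho$. The intersection is thus a union of two sets of diameter at most $\rho$, and it meets $G$ in mass at most $2\epsilon p$.

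If $H(x)$ meets $H(x')$ and $r(x')\ge r(x)$, then $B_{x'}$ has a point within $2r(x)$ of $x$. It therefore contains a disc of radius $r(x)$ lying in $B(x,4r(x))$, that is, one sixteenth of the area of that ball. Integrating the bound $\mu\{x':y\in B_{x'}\}\le\gamma p$ over $y\in B(x,4r(x))$ with respect to area shows that these $x'$ have mass at most $16\gamma p$. By symmetry, intersecting pairs have mass at most $32\gamma p$. Altogether,

$$\mathcal I^2\le\epsilon p\,\mathcal I+64\gamma\epsilon p^2\le65\gamma\epsilon p^2 .\qquad\square$$

**Proof of Lemma 3.** Denote the average at the point $x$ by $S(x)$. We discard a null set of centers, so that $\mu(B_x)=p$ and $r(x)\to0$. Lemma 1 gives, for $\psi\ge0$,

$$\int\!\!\int_{B_x}\psi\,d\mu\,\mu(dx)\le\gamma p\int\psi\,d\mu.\tag{A2}$$

Replacing $g$ by $g'$ therefore changes $S(X^*)-\bar g(X^*)$ by at most $(\gamma+1)\mathbb E|g-g'|(Y_0)$ in $L^1$. So we may assume that $g$ is Lipschitz and $0\le g\le1$.

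The Lebesgue–Besicovitch theorem [21] states that the averages of a $\mu$-integrable function over shrinking balls converge to it $\mu$-almost everywhere. Hence $\bar S(x):=\mathbb ES(x)\to\bar g(x)$ almost everywhere. It remains to control $S-\bar S$.

*Step 1: localization.* Put $\beta=a/(d+3)$, $\rho_j=e^{-\beta j}$ and $D=\sqrt d+7$. Then $\sum_j\rho_j^{-d-2}c_j<\infty$ and

$$V_n(y):=\sum_{j=1}^n\phi_y(2D\rho_j)\le C(1+U_n(y)).$$

Choose $\epsilon_n\to0$ with $\mu\{V_n>\epsilon_nnp\}\to0$. Fix $M\ge1$, on which constants may depend, and let $G=\{y:\|y\|\le M,\ V_n(y)\le\epsilon_nnp\}$. Let $G_j$ be the open $D\rho_j$-neighborhood of $G$, and put $e_j=\int_{G_j}\phi_y(D\rho_j)\,\mu(dy)$.

For $y\in G_1$, take the last $j^*\le n$ with $y\in G_{j^*}$ and a point $y'\in G$ within $D\rho_{j^*}$ of $y$. Then $\sum_{j\le j^*}\phi_y(D\rho_j)\le V_n(y')$. Consequently,

$$\sum_{j\le n}e_j\le\epsilon_nnp.\tag{A3}$$

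Let $W_t=g(Y_t)\mathbf 1\{X_t\in B_x\cap G\}$, $\widetilde S=(np)^{-1}\sum_{t=1}^nW_t$ and $\Delta_j(x)=(\mathbb EW_0W_j-p^2\bar S^2)_+$. We have $\mathbb E|S-\widetilde S|\le\mu(B_x\setminus G)/p$, whose integral is at most $\gamma\mu(G^c)$ by (A2). Expanding the square gives

$$\mathbb E(\widetilde S-\bar S)^2\le\frac1{np}+\frac{2\mu(B_x\setminus G)}p+\frac2{np^2}\sum_{j\le n}\Delta_j(x).\tag{A4}$$

*Step 2: centers with $r(x)\le\rho_j$.* By Lemma 1,

$$\int_{r\le\rho_j}\Delta_j\,d\mu\le\gamma p\,\mathbb P\big(X_0\in G,\ \|X_0-X_j\|\le2\rho_j\big).$$

At most $C\rho_j^{-d}$ cubes $Q$ of a grid of side $\rho_j$ meet $G$. For each of them, take a $\rho_j^{-1}$-Lipschitz function with values in $[0,1]$ that equals one within $2\rho_j$ of $Q$ and vanishes outside the $3\rho_j$-neighborhood $Q^*$. By (1), the last probability is at most $\sum_Q(\mu(Q^*)^2+\rho_j^{-2}c_j)$. The sets $Q^*$ have diameter less than $D\rho_j$, lie in $G_j$, and have bounded overlap. Thus

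$$\int_{r\le\rho_j}\Delta_j\,d\mu\le Cp\,(e_j+\rho_j^{-d-2}c_j).\tag{A5}$$

*Step 3: centers with $r(x)>\rho_j$.* Let

$$H_j(x)=\{y\in G_j:r(x)<\|y-x\|\le r(x)+\rho_j/12\},\qquad s_j(x)=\mu(H_j(x)).$$

The variable $W_t$ is at most $g(Y_t)\big(1-12\operatorname{dist}(X_t,B_x\cap G)/\rho_j\big)_+$. This majorant has mean at most $p\bar S+s_j$ and Lipschitz constant at most $C/\rho_j$. By (1),

$$\Delta_j\le2ps_j+s_j^2+C\rho_j^{-2}c_j.\tag{A6}$$

A cube of diameter $\rho_j$ containing one of these centers has mass at most $p$. This observation and Lemma 1 give

$$\mu(G\cap\{r>\rho_j\})\le Cp\rho_j^{-d},\qquad\int_{r>\rho_j}\int_{H_j(x)}\psi\,d\mu\,\mu(dx)\le\gamma p\int_{G_j}\psi\,d\mu.\tag{A7}$$

*Step 4: the term $s_j^2$.* Fix $\Lambda\ge1$. We claim that, outside a set of centers of measure at most $4\gamma/\Lambda$,

$$s_j(x)^2\le\Lambda p\,s_j(x)+4\int_{H_j(x)}\phi_y(\rho_j)\,\mu(dy)\quad\text{for all }j\text{ with }\rho_j<r(x).\tag{A8}$$

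For $\sigma>0$, put $\varrho_\sigma(y)=\sup\{h:\phi_y(h)\le\sigma\}$ and

$$T_\sigma=\{(x,y):\|x-y\|\le r(x)+\varrho_\sigma(y)/12,\ \ r(x)\ge\varrho_\sigma(y)/3\}.$$

Lemma 1, applied for each $y$, gives $(\mu\otimes\mu)(T_\sigma)\le\gamma p$.

Suppose that (A8) fails at $(x,j)$. Then $s_j>\Lambda p$, so $\sigma<s_j\le2\sigma$ for some $\sigma=2^i\Lambda p$ with $i\ge0$. The integral in (A8) is less than $s_j^2/4$. By Markov's inequality, the points $y\in H_j(x)$ with $\phi_y(\rho_j)\le\sigma$ have mass at least $s_j/2>\sigma/2$.

For these points, $\varrho_\sigma(y)\ge\rho_j$. Also $\varrho_\sigma(y)\le3r(x)$, because $H_j(x)\subset B(y,3r(x))$ has mass greater than $\sigma$. Hence the section of $T_\sigma$ at $x$ has mass greater than $\sigma/2$. Such centers have measure at most $2\gamma p/\sigma$, and summing over $i$ proves the claim.

*Step 5: conclusion.* Fix $\theta\in(0,1)$. Let $\Omega$ be the set of $x\in G$ that satisfy (A8) and $\phi_x(r(x)+e^{-\beta\theta n})\le(1+\theta)p$. By Lemma 2,

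$$\limsup_n\mu(\Omega^c)\le\mu\{\|x\|>M\}+4\gamma/\Lambda .$$

On $\Omega$ we have $s_j\le\theta p$ for $j\ge\theta n$. Using (A7) for $j<\theta n$, we obtain

$$\sum_{j\le n}\int_{\Omega\cap\{r>\rho_j\}}s_j\,d\mu\le(\gamma+1)\theta np .$$

Together with (A3) and (A5)–(A8), this yields

$$\frac1{np^2}\sum_{j\le n}\int_\Omega\Delta_j\,d\mu\le(\Lambda+2)(\gamma+1)\theta+C\epsilon_n+\frac C{np}.$$

Integrate (A4) over $\Omega$. Letting $n\to\infty$, then $\theta\to0$, and finally $\Lambda,M\to\infty$ shows that $S(X^*)-\bar S(X^*)\to0$ in probability. □

**Proof of Lemma 4.** If $F,G$ are square-integrable functions of independent variables $\xi_1,\xi_2,\dots$, orthogonality of martingale differences gives

$$\operatorname{Cov}(F,G)=\sum_i\mathbb E\operatorname{Cov}\big(\mathbb E[F\mid\xi_{\le i}],\,\mathbb E[G\mid\xi_{\le i}]\ \big|\ \xi_{<i}\big).\tag{A9}$$

Each term is bounded by the product of the oscillations of $F$ and $G$ in $\xi_i$. By (4), $X'$ therefore satisfies (1) with $\kappa\pi_j^2$ in place of $c_j$. By truncation, its coordinate covariances at lag $j$ are at most $\kappa\pi_j^2$ in absolute value.

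*A pair law for which (1) holds with slack.* Let $\nu$ be the product of $\mu$ and the uniform law on $\{2,3\}$. Take two points of the support of $\mu$ at $\ell^1$ distance $\Delta>0$, and let $A,A'$ be the $\ell^1$ balls of radius $\Delta/20$ around them. Define

$$\psi_1(x,y)=\frac1{1.1\Delta}\Big(\frac{\mathbf 1_A(x)}{\mu(A)}-\frac{\mathbf 1_{A'}(x)}{\mu(A')}\Big),\qquad\psi_2(x,y)=4y-10 .$$

Both functions are bounded and $\nu$-centered, and $|\int f\psi_i\,d\nu|\le1$ whenever $\operatorname{Lip}(f)\le1$. The vector $\int z\psi_1\,d\nu$ has last coordinate zero and $\ell^1$ norm in $[9/11,1]$, while $\int z\psi_2\,d\nu=(0,\dots,0,1)$.

Choose $\epsilon>0$ so that

$$1+\epsilon\big[\psi_1(z)\psi_1(z')+\psi_1(z)\psi_2(z')+\psi_2(z)\psi_1(z')-\psi_2(z)\psi_2(z')\big]$$

lies in $[0,2]$. It is the density, with respect to $\nu\otimes\nu$, of a law $\Pi$ with marginals $\nu$. For $a_i,b_i\in[-1,1]$, we have $|a_1(b_1+b_2)+a_2(b_1-b_2)|\le2$. Hence

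$$|\operatorname{Cov}_\Pi(f(z),g(z'))|\le2\epsilon\operatorname{Lip}(f)\operatorname{Lip}(g).$$

On the other hand, the absolute cross-covariances of the coordinates sum to $\epsilon(1+\|\int z\psi_1\,d\nu\|_1)^2\in[3\epsilon,4\epsilon]$. Put $\kappa=\epsilon/d^2$.

*The interleaving.* Let $\mathbb P(\zeta_t=0)=1/2$ and $\mathbb P(\zeta_t=j)=\mathbb P(\zeta_t=-j)=\pi_j$ for $j\ge1$. Take independent pairs $(Z^+_{t,j},Z^-_{t,j})\sim\Pi$, independent of $(\zeta,X')$, and set

$$Z_t=\begin{cases}(X'_t,1),&\zeta_t=0,\\ Z^+_{t,j},&\zeta_t=j,\\ Z^-_{t-j,j},&\zeta_t=-j.\end{cases}$$

This sequence is stationary, has the required marginal law, and satisfies (a) and (b). The times $t$ and $t+j$ use the same pair with probability $\pi_j^2$.

Given $\zeta$, the law of $Z_I$ depends only on $\zeta_I$. For disjoint $I,I'$, it follows that

$$\operatorname{Cov}(f(Z_I),g(Z_{I'}))=\mathbb E\operatorname{Cov}(f(Z_I),g(Z_{I'})\mid\zeta).\tag{A10}$$

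Given $\zeta$, apply (A9) with the whole of $X'$ as one variable and the pairs as the others. A pair contributes only if one of its members is used in $I$ and the other in $I'$. Averaging over $\zeta$, we obtain (1) with $(2\epsilon+\kappa/4)\pi_j^2$ in place of $c_j$.

Applied to the coordinates, (A10) gives

$$(3\epsilon-d^2\kappa/4)\pi_j^2\le c_j\le(4\epsilon+d^2\kappa/4)\pi_j^2 .$$

Since $2\epsilon+\kappa/4\le3\epsilon-d^2\kappa/4$, inequality (1) holds, and $c_j=O(\pi_j^2)$.

Finally, (A10) shows that the indicators counted in (c) have covariance at most $\pi_j^2\mu(A)$ at lag $j$. The variance of their sum is at most $n\mu(A)(1/2+2\sum_j\pi_j^2)\le n\mu(A)$. □

**Proof of Lemma 5.** Let $x$ lie in the support, and let $6\rho_{i+1}\le h<6\rho_i$. A support point in $B(x,h)$ shares the first $i-1$ digits of $x$, and its $i$-th digit is within $2h$ of that of $x$. Conversely, a point with these $i-1$ digits lies in the ball if its $i$-th digit is within $h-6\rho_{i+1}$ of that of $x$.

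Each of the three parts of $\Sigma_i$ is, after scaling by $\rho_i^{-1}$, a uniformly bi-Lipschitz image of an $m$-dimensional grid. Since $h\ge0.06\sigma_i$, both counts of admissible $i$-th digits are of order $(h/\sigma_i)^m$. Thus

$$\phi_x(h)\asymp q_{i+1}(h/\rho_{i+1})^m=\Lambda_0^ih^m,\qquad\Lambda_0=\frac{(100/c_0)^m}{1+2J^m}.$$

Since $h<6\rho_i\le6\cdot2^{-i(i-1)/2}$, we have $i=o(\log(1/h))$. This proves the first part of (3).

Given all the bits, $X'_s$ and $X'_t$ are independent with independent digits, and each digit takes each value with at most twice the uniform probability. So both points lie in $B(x,h)$ with probability at most $4^i(C\Lambda_0^ih^m)^2=h^{2m+o(1)}$. Lemma 4(b) covers the pairs that are not both low. □

**Proof of Lemma 6.** Replacing $a$ by $\lceil a\rceil$, we assume that $a$ is an integer. Take $\pi_j$ proportional to $e^{-aj/2}$, and put $w_l=8^l$ and $h_l=16^{-aw_l}$.

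*Step 1: a tree of cubes.* For $v\in\{0,1/3\}^d$, the cubes $v+h_l(z+[0,1)^d)$, $z\in\mathbb Z^d$, form nested partitions indexed by the level $l\ge0$. Let $Q^v_l(y)$ be the cube containing $y$. In each coordinate, the endpoints of the two grids are at least $h_l/3$ apart. For $j\ge5aw_l$ we have $2e^{-j}<h_l/3$, so $B(y,e^{-j})\subset Q^v_l(y)$ for some $v$. Grouping the indices $j\in[5aw_l,5aw_{l+1})$ gives

$$U_n(y)\le5a+35a\sum_v\Phi^v_n(y),\qquad\Phi^v_n(y)=\sum_{l:\,w_l\le n}w_l\,\mu(Q^v_l(y)).$$

Thus $U_n(y)>Lk_n$ forces $\Phi^v_n(y)\ge160k_n$ for one of the at most four shifts. We can therefore fix $v$ and $\epsilon>0$ such that $E_n=\{\Phi^v_n\ge160k_n\}$ has measure at least $\epsilon$ for infinitely many $n$. We drop $v$ from the notation.

*Step 2: active cubes.* If $2w_l>j$, then $h_l^2\le e^{-2aw_l}e^{-aj}$. So we can choose $l_1\ge2$ with

$$\sum_{l\ge l_1:\ 2w_l>j}2w_l(dh_l)^2\le\kappa\pi_j^2\quad\text{for all }j\ge1.\tag{A11}$$

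Given $l_i$, choose one of the above sample sizes $n_i$ with $w_{l_i}\le k_{n_i}\le n_i$. Then choose $l_{i+1}$ such that $w_{l_{i+1}}>n_i$ and all cubes of level $l_{i+1}$ have mass at most $1/n_i$. This is possible because $\mu$ is nonatomic.

Stage $i$ consists of the levels $l_i\le l<l_{i+1}$. A cube $Q_l(y)$ of this stage is *active* if

$$w_l\le n_i\quad\text{and}\quad\sum_{l_i\le l'<l}w_{l'}\mu(Q_{l'}(y))<80k_{n_i}.$$

Let $\Psi_i(y)$ be the sum of $w_l\mu(Q_l(y))$ over the active cubes of stage $i$ that contain $y$. The first term is at most $k_{n_i}$, and each later term is at most eight times its predecessor. The levels below $l_i$ contribute at most $k_{n_i}/7$ to $\Phi_{n_i}$. Hence

$$\Psi_i\le720k_{n_i}\ \text{ everywhere},\qquad\Psi_i\ge80k_{n_i}\ \text{ on }E_{n_i}.\tag{A12}$$

*Step 3: coalescing particles.* For $l\ge l_1$ and $s\in\mathbb Z$, let $\omega_{l,s}$ consist of a uniform priority and, for each level-$l$ cube $Q$ of positive mass, a subcube $\xi_{l,s}(Q)$ of level $l+1$ drawn according to $\mu(\cdot\mid Q)$. All these variables are independent.

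Particle $t$ starts with label $t$ in a level-$l_1$ cube drawn independently according to $\mu$. Suppose that it is in a level-$l$ cube $Q$ with label $\tau$. If $Q$ is active, $\tau$ is first replaced by the index of highest level-$l$ priority in $[\tau,\tau+w_l)$. In either case, the particle then *visits the site* $(Q,\tau)$ and moves to $\xi_{l,\tau}(Q)$. Let $X'_t$ be the limit of its cubes.

The sequence $X'$ is stationary. Given the priorities, each $X'_t$ has law $\mu$, and its cubes are almost surely the $Q_l(X'_t)$. Two particles that visit the same site stay together afterwards.

The label of particle $t$ lies in $[t,t+w_l/7)$ before the step at level $l$. So $\omega_{l,s}$ affects $X'_t$ only if $s\in[t,t+2w_l)$. It does not change the level-$l$ cube, and so moves $X'_t$ by at most $dh_l$. Each starting cube affects one particle. Thus (A11) implies (4), and Lemma 4 applies.

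Fix $i$, write $n=n_i$ and $E=E_n$, and let $A\subset E$ with $0<n\mu(A)\le k$. Then $\mathbb EN=n\mu(A)/2$.

*Step 4: the second moment.* Let $Q$ be an active cube of level $l$ in stage $i$, and let $w_{l-2}<|s-t|\le w_{l-1}$. The labels that particles $s$ and $t$ would carry along the path to $Q$ are determined by the priorities of the levels below $l$, and they differ by less than $w_l/3$. So the two windows at level $l$ select the same index with probability at least $1/2$.

Given the priorities, both particles reach $Q$ with probability at least $\mu(Q)^2$, since at each step they use either the same variable or independent ones. Therefore

$$\mathbb P(X'_s=X'_t\in A\cap Q)\ge\tfrac12\mu(Q)\mu(A\cap Q).$$

Since $w_l\le n$, each $s\in[1,n]$ has at least $w_{l-1}-w_{l-2}\ge w_l/10$ such partners $t\in[1,n]$. These sets of partners are disjoint for different $l$. Both observations are low with probability $1/4$, independently of $X'$. By (A12),

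$$\mathbb EN^2\ge\frac n{80}\int_A\Psi_i\,d\mu\ge kn\mu(A)=2k\,\mathbb EN.\tag{A13}$$

*Step 5: the third moment.* Reveal all priorities and the trajectories of at most two particles. Any other particle $t$ uses unrevealed variables until it first visits a site of a revealed particle. Until then, it can be coupled to follow the cubes of an independent point with law $\mu$.

Suppose that it shares a site with a revealed particle $s$. Then the two have passed through the same cubes, and their labels first became equal in an active cube whose level $l$ satisfies $2w_l>|s-t|$. Let $Q_{s,t}$ be the first cube with these two properties on the path of $s$, or the empty set if there is none. The independent point must lie in $Q_{s,t}$ for the particle $s$ that is met first. Thus

$$\mathbb P(X'_t\in A\mid\text{revealed variables})\le\mu(A)+\sum_{s\text{ revealed}}\mu(Q_{s,t}).$$

For each revealed $s$, we sum the last term over $t\in[1,n]$.

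- The indices for which $Q_{s,t}$ has level below $l_i$, together with $t=s$, satisfy $|t-s|<w_{l_i}/4$. There are at most $k$ of them.
- In stage $i$, level $l$ accounts for at most $4w_l$ indices. These contribute at most $4\Psi_i(X'_s)\le2880k$.
- Later stages contribute at most $n\cdot(1/n)=1$.

So the conditional mean of $\sum_{t=1}^n\mathbf 1\{X'_t\in A\}$ is at most $Ck$, with an absolute constant. Using this bound twice gives $\mathbb EN^3\le Ck^2\,\mathbb EN$.

Finally, (A13) and Hölder's inequality give

$$k\,\mathbb EN\le\mathbb E[N^2\mathbf 1\{N\ge k\}]\le(Ck^2\,\mathbb EN)^{2/3}\,\mathbb P(N\ge k)^{1/3}.$$

Hence $\mathbb P(N\ge k)\ge\mathbb EN/(C^2k)$, as required. □
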